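# Distributed Exact Averaging and Termination in Polynomial Time with Memory Logarithmic in Diameter, Degree, Delay and Input Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that average their initial conditions must also decide when to stop, often with very little storage. This article considers $N$ anonymous deterministic agents that start together on a fixed strongly connected directed graph with reliable links. Each holds an input in $\{0,\dots,K\}$ and knows its out-degree, a bound $D$ on the diameter and a bound $\bar\tau$ on the time-varying delays. Using one-bit broadcasts, the agents can write out the exact average and stop simultaneously in $D(\bar\tau+1)\,\mathrm{poly}(N,\log K)$ steps. Each uses $O(\log(DK\Delta(\bar\tau+1)))$ bits of memory, where $\Delta\ge2$ bounds the degrees. At least $\log(DK)-4$ bits are necessary, so the memory has optimal order whenever $\Delta$ and $\bar\tau$ are polynomially bounded in $DK$. With bounded degrees, delays and inputs and $D=O(\log N)$, polynomial time is achieved with $O(\log\log N)$ bits per agent.

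## I. INTRODUCTION

Averaging underlies many coordination tasks in sensor networks and power systems. An implementation has to finish, and each device has to recognize that it has finished. On a directed network this is difficult, because a device may be unable to reply to the devices that it hears.

This article asks how much memory termination requires and whether the least possible memory is compatible with polynomial running time. Ratio consensus reaches the average asymptotically under bounded delays [2]. Building on [3] and [4], Prakash, Talukdar, Attree, Patel and Salapaka [1] proposed stopping it by max-min consensus, using only bounds on the diameter and the delays. They were motivated by the storage and computation needed for the exact methods of [5], [6], in which an agent processes a history whose length can grow linearly with $N$. Ratio consensus keeps only a few variables. These are real numbers, however, the answer is approximate, and the general worst-case time bounds are exponential in $D$ (see [7]).

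Exact answers can also be obtained by grouping indistinguishable agents [8] and solving flow equations for the group sizes [7], [9]. With a known number of leaders, this terminates in linear time even on dynamic directed graphs [10]. These methods store a structure of polynomial size at each agent. The messages, as opposed to the memory, are reduced to one bit in [11]. The quantized protocol of [12] addresses individual out-neighbors and keeps counts that can reach $N$. Memory independent of $N$ is achieved for rounded averages in [13] and for majority on bounded degree graphs in [14]. Both use bidirectional links, and neither detects termination.

The main result, Theorem 4.2, concerns the network model of [1] with inputs in $\{0,\dots,K\}$ and known out-degrees. The agents compute the exact average and stop in polynomial time with
$$\log\big(D(\bar\tau+1)\big)+O\big(\log(\Delta K)+\log\log N\big)$$
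bits each. The first term is the timer already needed for max-min consensus. Since $N\le\Delta^{D+1}$, the total has a bound free of $N$. Theorem 4.3 gives a lower bound of the same order when $\Delta$ and $\bar\tau$ are polynomially bounded in $DK$. I know of no earlier deterministic protocol for this model that combines polynomial time with $o(\log N)$ bits on bounded degree networks of small diameter. The upper bound follows from a general result, Theorem 4.1: with polynomial overhead, the network can act as one computer that pools the memory of its distinguishable agents.

The obstacle is that an agent may have too little memory to store the name of its group. Names are therefore regenerated one symbol at a time, by a register reuse technique adapted from [15], [16], [17]. The cost is exponential in the distance that an agent must look upstream, and this distance can be of order $N$. The central step, Lemma 4.5, shows that short stored colors reduce the distance enough to make the cost polynomial. Storing a tape in groups of equally named agents has a precedent in [18]. The final linear algebra combines the methods of Dixon [19] and Berkowitz [20].

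Section II fixes the model, and Section III expresses the average as a ratio of determinants. Section IV develops the protocol and the lower bound. Examples appear in Section V and conclusions in Section VI.

## II. DEFINITIONS

Logarithms are to base 2, and constants in $O(\cdot)$ are absolute. Powers of vectors are taken entrywise, with $0^0=1$.

*Definition 1:* (Network) A network is a strongly connected directed graph $G=(V,E)$ on $N\ge2$ agents, without loops or parallel edges. Agent $i$ has in-neighbor set $N_i$, out-degree $d_i$ and input $x_i\in\{0,\dots,K\}$, where $K\ge1$. Let $\Delta$ be the least integer, at least 2, that bounds all in-degrees and out-degrees. Put
$$(Af)_i=\sum_{j\in N_i}f_j,\qquad \bar x=\frac1N\sum_i x_i,\qquad \kappa=\lceil\log(K+1)\rceil,\qquad w=\log\big(\Delta(K+1)\log(2N)\big).$$

*Definition 2:* (Protocol) A protocol for $(D,\bar\tau,K)$ is a deterministic automaton run by every agent from time 0. The initial state depends only on $(x_i,d_i)$. At each instant the state determines a broadcast message, possibly none, and possibly a symbol for a write-only output. A message sent by $j$ at time $k$ reaches its out-neighbor $i$ at time $k+\tau_{ij}(k)$, where $\tau_{ij}(k)\in\{0,\dots,\bar\tau\}$ is arbitrary. The state at time $k+1$ depends on the state and the multiset of messages received at time $k$. A terminal state is silent, never changes and carries a final value. The protocol must work on every network of diameter at most $D$.

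*Definition 3:* (Memory) States are binary strings. The memory used in an execution is the greatest length of a state that occurs. Any retained input and any clock are part of the state.

*Definition 4:* (Refinement) For partitions of $V$, write $\Pi\preceq\Pi'$ if every class of $\Pi'$ lies in a class of $\Pi$. Write $\Pi\vee\Pi'$ for the coarsest common refinement. Two agents share a class of $R\Pi$ if they share a class of $\Pi$ and have equally many in-neighbors in each class of $\Pi$. Thus $\Pi\preceq R\Pi$, and $R$ preserves $\preceq$.

*Definition 5:* (Stable Partition and Quotient) Let $\Pi_0$ group the agents by $(x_i,d_i)$. The sequence $R^t\Pi_0$ becomes constant at a partition $\Pi^*$ with classes $C_1,\dots,C_m$. An agent in $C_u$ has input $\hat x_u$, out-degree $\hat d_u$, and $\hat A_{uv}$ in-neighbors in $C_v$. The triple $(\hat x,\hat d,\hat A)$ is the quotient. Since $R$ preserves $\preceq$,
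$$\Pi_0\preceq\Pi\preceq\Pi^*\ \text{ and }\ R\Pi=\Pi\quad\Longrightarrow\quad\Pi=\Pi^*.\tag{1}$$

*Definition 6:* (Admissible Partition) A partition $\Pi$ is admissible if there is a chain $\Pi_0,\Pi_1,\dots,\Pi_s=\Pi$ with $\Pi_t\preceq\Pi_{t+1}\preceq R\Pi_t$ for $t<s$. By induction, $\Pi_0\preceq\Pi\preceq\Pi^*$.

*Definition 7:* (Signature) For a prime $p$, a list $f_1,\dots,f_n\in\mathbb F_p^V$ is a signature of $\Pi$ if two agents share a class exactly when every $f_l$ agrees at them.

## III. AVERAGING USING A RATIO OF DETERMINANTS

The quotient determines the average through the flow equations used in [7], [9]. The following form of this known fact is convenient. Let $L=\operatorname{diag}(\hat d)-\hat A$, and let $M(f)$ be $L$ with its first column replaced by $f$.

*Theorem 3.1:* The matrices $M(\mathbf 1)$ and $M(\hat x+\mathbf 1)$ are nonsingular, their absolute row sums are at most $2\Delta+K+1$, and
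$$\bar x=\frac{\det M(\hat x+\mathbf 1)}{\det M(\mathbf 1)}-1.\tag{2}$$

*Proof:* Let $z_u=|C_u|$. Counting the edges with tail in $C_v$ gives $z_v\hat d_v=\sum_u z_u\hat A_{uv}$, so $z^TL=0$. The matrix with entries $z_u\hat A_{uv}/(z_v\hat d_v)$ is therefore column stochastic, and it is irreducible by strong connectivity. It fixes the vector $(z_v\hat d_vy_v)_v$ exactly when $Ly=0$.

By the Perron–Frobenius theorem, $\ker L$ is spanned by a positive vector. Hence the last $m-1$ columns of $L$ are independent and span $z^\perp$. It follows that $\det M(f)$ is a fixed nonzero multiple of $z^Tf$. This gives nonsingularity and (2). The row bound follows from $\hat d_u\le\Delta$ and $\sum_v\hat A_{uv}\le\Delta$. ∎

## IV. DISTRIBUTED FINITE TIME TERMINATION

The agents first build a small common memory. They use it to make the classes of $\Pi^*$ addressable, and then use those classes as a larger memory in which to evaluate (2).

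### A. Sum and Maximum Protocols

Divide time into *rounds* of $\bar\tau+1$ instants. The only message is a pulse, sent at the first instant of a round. Every pulse arrives within its own round. A *phase* consists of $D$ rounds and performs one of two operations on a vector $f\in\{0,1\}^V$.

1) *Sum.* Agents with $f_i=1$ send in the first round. By counting pulses, agent $i$ obtains $(Af)_i$.

2) *Maximum.* In each round, an agent sends if $f_i=1$ or it has received a pulse earlier in the phase. Every agent obtains $\max_i f_i$. This is the one-bit case of the maximum protocol in [1].

One counter modulo $D(\bar\tau+1)$ times both operations. Nothing else in the protocol depends on $D$, $\bar\tau$ or the actual delays.

A *register* is a vector whose $i$th entry is stored by agent $i$. A set of agents is *marked* by a one-bit register. A *shared* variable has the same value at all agents. For a register $f$ of $b$-bit integers, $Af$ is computed bit by bit in $b$ phases. The maximum of $f$ over a marked set also takes $b$ phases: proceed from the leading bit, discarding agents that fall behind. Control flow will depend only on shared data, so all agents execute the same instruction.

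The agents first compute their in-degrees $A\mathbf 1$. They then find $\Delta$ by testing, for $t=2,3,\dots$, whether any degree exceeds $t$.

*Lemma 4.1:* Let $T$ be a shared positive integer. In $(T\Delta\kappa)^{O(1)}$ phases, using $O(\log T+w)$ bits besides the timer, the agents can acquire names $1,\dots,t$, where $t\le T$ is shared and every name is used. If $t<T$, the names describe $\Pi^*$.

*Proof:* Start with a single name. The *test vectors* are $x$, $d$ and $A\mathbf 1_C$ for each current class $C$. Search for a test vector that is not constant on some current class. Constancy is checked by finding the maximum on the class and asking whether any member is below it. If the search succeeds, give a new name to the members attaining the maximum. Repeat until $t=T$ or the search fails. This takes $O(T^3)$ tests.

By induction the current partition $\Pi$ satisfies $\Pi\preceq\Pi^*$, because its test vectors are then constant on the classes of $\Pi^*$. If the search fails, then $\Pi_0\preceq\Pi$ and $R\Pi=\Pi$, so (1) applies. ∎

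If $t=T$, let the agents named $s$ store the $s$th bit of a common memory, called the *pad*. Given a shared address, a shared bit is written locally, and a bit is read in one maximum phase. The agents can thus run a control program with $T$ bits of storage at a cost of $O(\log T)$ bits each.

Since $N$ is unknown, the protocol runs trials $\nu=1,2,\dots$, with $2^\nu$ as a guess for $N$. Trial $\nu$ uses the following parameters:

- $B=2\Delta\kappa\nu$;
- $p$, the least prime at least $4B^3$;
- $q=2^\beta$, the least power of two at least $B^4$;
- $h$, the least integer with $B^h\ge2^\nu$;
- $T=C_0B^5$, where $C_0$ is a sufficiently large absolute constant.

Then
$$p\le8B^3,\qquad q\le B^5,\qquad 1\le h\le\nu,\qquad B^{h+1}\le2^\nu B^2.\tag{3}$$
It will be shown that only trials with $\nu\le\lceil\log N\rceil$ occur. For these, $\log B=O(w)$ and $2^\nu B=(N\kappa)^{O(1)}$.

A subroutine is *efficient* if it uses $O(w)$ bits per agent besides the timer, $O(B^5)$ bits of the pad, and $(2^\nu B)^{O(1)}$ phases. Efficiency is preserved by polynomially many repetitions and by nesting to a bounded depth. The only recursion of unbounded depth is in Lemma 4.4, where its cost is counted directly.

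### B. Signature Protocol

A trial is abandoned whenever an enumeration finds more than $2^\nu$ classes. The statements below are subject to this convention, which has no effect when $2^\nu\ge N$.

*Lemma 4.2:* Let $f_1,\dots,f_n$, with $n\le2B^3$, be a signature of $\Pi$. Suppose any specified $f_l$ can be placed in a register efficiently. Then the following tasks are efficient.

1) Count the classes of $\Pi$ in a marked union of classes, or mark the $r$th class in decreasing lexicographic order.

2) Find $\gamma_1,\dots,\gamma_{2\nu}\in\mathbb F_p$ such that the vectors $g_s=\sum_{l=1}^n\gamma_s^{l-1}f_l$ form a signature of $\Pi$.

*Proof:* For the first task, keep a flag for unvisited agents and make all of them candidates. For $l=1,\dots,n$, generate $f_l$ and retain the candidates at which it is largest. The survivors form the next class. Mark them visited and repeat. The class counter has $O(\nu)$ bits and is kept in the pad.

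For the second task, choose the $\gamma_s$ successively. Each time, minimize the number of pairs of classes of $\Pi$ not yet separated. This number is computed by enumerating the classes defined by $g_1,\dots,g_s$ and counting the classes of $\Pi$ within each.

For two distinct classes, the difference of the values of $\sum_l\gamma^{l-1}f_l$ is a nonzero polynomial in $\gamma$. It has fewer than $n\le p/2$ roots. The best choice of $\gamma_s$ therefore at least halves the number of unseparated pairs. Initially there are fewer than $2^{2\nu}$ pairs, so none remains after $2\nu$ choices. ∎

The next lemma uses the standard encoding of a multiset by its power sums.

*Lemma 4.3:* Let $g_1,\dots,g_{2\nu}$ be a signature of $\Pi$, and put $g^{(\alpha)}=\sum_s\alpha^{s-1}g_s$. Then the list
$$g_1,\dots,g_{2\nu},\qquad A\big((g^{(\alpha)})^r\big)\quad(0\le\alpha<4\nu\Delta^2,\ \ 0\le r\le\Delta)\tag{4}$$
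is a signature of $R\Pi$ of length at most $B^3$.

*Proof:* The length is $2\nu+4\nu\Delta^2(\Delta+1)\le8\nu\Delta^3\le B^3$. Every listed vector is constant on the classes of $R\Pi$.

Conversely, suppose all the vectors agree at $i$ and $j$. Then $i$ and $j$ share a class of $\Pi$. Their in-degrees are equal, by the case $r=0$ and $p>\Delta$. Their in-neighbors meet at most $2\Delta$ classes, which form fewer than $2\Delta^2$ pairs. For each pair, fewer than $2\nu$ values of $\alpha$ give equal values of $g^{(\alpha)}$. Some $\alpha$ in (4) therefore distinguishes all these classes.

For this $\alpha$, the multisets of values of $g^{(\alpha)}$ on $N_i$ and $N_j$ have the same size and the same first $\Delta$ power sums. Since $p>\Delta$, Newton's identities show that the multisets are equal. Thus $i$ and $j$ have equally many in-neighbors in each class of $\Pi$. ∎

A *coloring* is a register $c$ with entries in $\{0,1\}^\beta$. Let $\Pi[c]$ group the agents by $(x_i,d_i,c_i)$. The binary digits of these triples form a signature $F_0$ of $\Pi[c]$, of length at most $B^3$. Given $F_t$, shorten it by Lemma 4.2 and apply (4) to define $F_{t+1}$. Then $F_t$ is a signature of $R^t\Pi[c]$.

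The numbers $\gamma_s$ used at levels $0,\dots,h$ form the *table* of $c$. The table is stored in the pad. The lists $F_t$ are regenerated when needed.

*Lemma 4.4:* Let $t\le h+1$, and suppose the table is known at all levels below $t$. Let $f$ be a specified linear combination of the members of $F_t$. Let $X,Y$ be registers over $\mathbb F_p$ with arbitrary contents. There is an efficient subroutine, with constants independent of $t$, that replaces $X$ by $X+f$ and restores $Y$.

*Proof:* At level 0 the operation is local. At level $t\ge1$, add the terms of $f$ one at a time. A multiple of some $g_s$ in (4) requires one call at level $t-1$.

Every other term has the form $\mu A(g^r)$, where $r\le\Delta$ and $g$ is a combination of the members of $F_{t-1}$. For $j=0,\dots,r$, perform
$$X\leftarrow X+\mu\frac{(-1)^{r-j}}{j!\,(r-j)!}A(Y^r),\qquad\text{then}\qquad Y\leftarrow Y+g.$$
Finally perform $Y\leftarrow Y-(r+1)g$. Each update of $Y$ is a call at level $t-1$ with the roles of the two registers exchanged. By induction, that call restores $X$.

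If $Y$ initially equals $Y_0$, it equals $Y_0+jg$ at the start of pass $j$ and $Y_0$ at the end. The $r$th finite difference identity
$$\sum_{j=0}^r\frac{(-1)^{r-j}}{j!\,(r-j)!}(Y_0+jg)^r=g^r$$
holds in $\mathbb F_p^V$ because $r<p$. By linearity of $A$, the net change of $X$ is $\mu A(g^r)$.

The temporary registers used for $A(Y^r)$ are released before each recursive call. All levels therefore use the same bounded number of registers. A stack frame holds at most $B^3$ coefficients and a few indices, and there are at most $h+2$ frames. The stack fits in $O(B^5)$ bits of the pad.

Each call makes at most $B^3(\Delta+2)\le B^4$ recursive calls and uses $B^{O(1)}$ other phases. By (3), the total is $B^{4(h+1)}B^{O(1)}=(2^\nu B)^{O(1)}$ phases. ∎

The table of a coloring can now be built efficiently in order of increasing level. At level $t$, apply Lemma 4.2, generating the members of $F_t$ by Lemma 4.4 with $X$ initially zero. Earlier table entries are read from the pad, so the searches at different levels are not nested.

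### C. Recoloring Protocol

The preceding construction affords only $h+1$ refinement steps. The next lemma shows that the progress made by any number of steps can be saved in a coloring and recovered in $h$ steps.

It uses the small bias construction of [22]. Put $n=\beta2^\nu$ and $\sigma=\lceil\log(nq^{h+1})\rceil$, and identify $\mathbb F_{2^\sigma}$ linearly with $\mathbb F_2^\sigma$. A *seed* $(a,b)\in\mathbb F_{2^\sigma}^2$ defines bits $\xi_j=\langle a^j,b\rangle$ for $0\le j<n$. For a uniform seed and a nonempty set $S$ of indices,
$$0\le\mathbb E\,(-1)^{\sum_{j\in S}\xi_j}\le n2^{-\sigma}\le q^{-(h+1)}.\tag{5}$$
Indeed, the expectation is the probability that $\sum_{j\in S}a^j=0$.

By (3), $\sigma=O(\nu+\log B)$. Constructing the field by exhaustive search and enumerating all seeds are therefore efficient. Given an ordered partition with at most $2^\nu$ classes, a seed colors the $r$th class with the $r$th block of $\beta$ bits of $\xi$.

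*Lemma 4.5:* Let $\Pi$ be admissible.

1) If $c$ is constant on the classes of $\Pi$ and $\Pi\preceq R^h\Pi[c]$, then $R^h\Pi[c]$ is admissible.

2) If $N\le2^\nu$, some seed colors the classes of $\Pi$ so that $\Pi\preceq R^h\Pi[c]$.

*Proof:* For the first claim, put $\Sigma_t=\Pi\vee R^t\Pi[c]$. Then $\Sigma_0=\Pi$ and $\Sigma_h=R^h\Pi[c]$. The partition $R\Sigma_t$ refines both $\Pi$ and $R^{t+1}\Pi[c]$. Hence $\Sigma_t\preceq\Sigma_{t+1}\preceq R\Sigma_t$, and these partitions extend a chain for $\Pi$.

For the second claim, fix a chain $\Pi_0,\dots,\Pi_s=\Pi$. The *rank* of a pair of agents separated by $\Pi$ is the least $t$ for which $\Pi_t$ separates them. A *ladder* is a sequence of such pairs $(u_0,v_0),\dots,(u_h,v_h)$ with strictly decreasing ranks and with $u_{j+1}\in N_{u_j}$ and $v_{j+1}\in N_{v_j}$. Ladders do not depend on the coloring, and there are at most $N^2\Delta^{2h}$ of them.

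Suppose $c$ fails, so that some pair $(u_0,v_0)$ separated by $\Pi$ lies in one class of $R^h\Pi[c]$. This pair extends to a ladder in which each $(u_j,v_j)$ lies in one class of $R^{h-j}\Pi[c]$.

To see this, assume $(u_j,v_j)$ has been chosen, with $j<h$ and rank $t$. The two agents have equal inputs and out-degrees, so $t\ge1$. They share a class of $\Pi_{t-1}$ but are separated by $\Pi_t$, and hence by $R\Pi_{t-1}$. Their in-neighbors therefore have different multisets of $\Pi_{t-1}$ classes. On the other hand, there is a bijection $N_{u_j}\to N_{v_j}$ preserving the classes of $R^{h-j-1}\Pi[c]$. Some pair matched by this bijection is separated by $\Pi_{t-1}$. Take it as $(u_{j+1},v_{j+1})$.

Failure thus implies that some ladder satisfies
$$c_{u_j}=c_{v_j},\qquad j=0,\dots,h.\tag{6}$$

Fix a ladder, and regard its pairs as edges between classes of $\Pi$. These $h+1$ edges form a forest. Otherwise take a cycle, possibly of length two, and let $t$ be the least rank on it. Exactly one of its edges has rank $t$. Every other edge joins classes lying in a common class of $\Pi_t$. Following those edges puts both ends of the edge of rank $t$ in one class of $\Pi_t$, a contradiction.

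Consequently (6) consists of $\beta(h+1)$ independent homogeneous linear equations in $\xi$ over $\mathbb F_2$. The indicator that they all hold is the average of $(-1)^{\phi(\xi)}$ over the $q^{h+1}$ linear forms $\phi$ in their span. By (5), they hold with probability at most $2q^{-(h+1)}$. Since $N\le B^h$, $\Delta\le B$ and $q\ge B^4$, the probability of failure is at most
$$2N^2\Delta^{2h}q^{-(h+1)}\le2B^{-4}<1.$$
Hence some seed succeeds. ∎

### D. Determinants in Small Space

The classes of $\Pi^*$ will supply only $O(mw)$ bits of storage. The $O(m\log(mU))$ bits used in [21] for a determinant with entries bounded by $U$ can exceed this amount.

*Lemma 4.6:* Let $M$ be a nonsingular $m\times m$ integer matrix with absolute row sums at most a given integer $U\ge2$. A deterministic machine that queries the entries can compute $\det M$ in time polynomial in $m$ and $\log U$, using $O(m\log U+m\log\log(4m))$ bits.

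*Proof:* Put $H=m\lceil\log U\rceil$ and $\lambda=\lceil\log(H+2)\rceil$. Every minor of $M$ has absolute value at most $2^H$. It suffices to use $O(H+m\log\lambda)$ bits.

Modulo a prime, a determinant of order $n$ is computable in polynomial time while storing $O(n)$ residues, by the recurrence of [20]. Specifically, let $Q$ have order $r$ and characteristic polynomial $\chi(t)$. The characteristic polynomial of $\left(\begin{smallmatrix}Q&v\\u^T&a\end{smallmatrix}\right)$ is the polynomial part of
$$\chi(t)\Big(t-a-\sum_{j=0}^{r-1}u^TQ^jv\,t^{-j-1}\Big),$$
and the coefficients in the sum come from successive matrix-vector products. Cramer's rule solves nonsingular systems within the same bounds.

For index sets $I,J$ of equal size, write $Q=M[I,J]$, $\delta=\det Q$ and $n=m-|I|$. An empty determinant is 1. If $\delta\ne0$, define for $i\notin I$ and $j\notin J$
$$W_{ij}=\delta\big(M_{ij}-M[i,J]\,Q^{-1}M[I,j]\big)=\pm\det M[I\cup\{i\},J\cup\{j\}].\tag{7}$$
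The Schur complement formula gives
$$\delta^n\det M=\pm\,\delta\det W.\tag{8}$$
The signs are determined by the indices.

*Step 1: Choose a small prime.* For a prime $\ell$, start with $I=J=\emptyset$. Repeatedly add the first pair $(i,j)$ for which the minor in (7) is nonzero modulo $\ell$. When no pair remains, let $n_\ell=m-|I|$. At that point $\ell$ divides every entry of $W$ but does not divide $\delta$. By (8), $\ell^{n_\ell}$ divides $\det M$. Hence
$$\sum_{\ell\le\lambda}n_\ell\log\ell\le H,$$
where the sum is over primes. Chebyshev's estimate $\sum_{\ell\le y}\log\ell=\Omega(y)$, for $y\ge2$, shows that some prime $\ell\le\lambda$ has $n_\ell=O(H/\lambda)$. Try all these primes and keep one that minimizes $n_\ell$. This uses $O(H+m\log\lambda)$ bits.

*Step 2: Compute the minors (7) exactly.* Suppose $\delta$ is known and is not divisible by $\ell$. Following [19], set $r_0=M[I,j]$ and iterate
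$$Qy_t\equiv r_t\pmod\ell,\qquad y_t\in\{0,\dots,\ell-1\}^{|I|},\qquad r_{t+1}=(r_t-Qy_t)/\ell.$$
By induction $\|r_t\|_\infty\le U$, since $(U+U(\ell-1))/\ell=U$. Also,
$$Q^{-1}M[I,j]\equiv\sum_{t<s}\ell^ty_t\pmod{\ell^s}.$$
Take the least $s$ with $\ell^s>2^{H+1}$. Keep only the current vectors and the running scalar sum $\sum_t\ell^tM[i,J]y_t$ modulo $\ell^s$. Equation (7) then gives $W_{ij}$ modulo $\ell^s$, which determines it exactly. This uses $O(H+m\log\lambda)$ bits.

Repeat the construction of $I,J$ from Step 1, starting with $\delta=1$ and updating $\delta$ by this procedure. The final $\delta$ is then known. Any entry of the final $W$ can be recomputed on request in polynomial time.

*Step 3: Use larger primes on $W$.* For successive primes $\ell'$ not dividing $\delta$, compute $\det W$ modulo $\ell'$ and obtain $\det M$ modulo $\ell'$ from (8). Combine the residues incrementally by the Chinese remainder theorem until the modulus exceeds $2^{H+1}$.

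The primes dividing $\delta$ have product at most $2^H$. By Chebyshev's estimate, only primes $\ell'=O(H)$ are therefore needed. Their residues have $O(\lambda)$ bits, so computing $\det W$ takes $O(n_\ell\lambda)=O(H)$ bits in addition to the space for recomputing one entry. The combined residue also takes $O(H)$ bits. The subroutines are nested to bounded depth, so the total time is polynomial. ∎

### E. Distributed Finite Time Termination Algorithm

**Algorithm 1:** Exact averaging with termination

**Input:** $x_i$ and $d_i$ at agent $i$; the constants $D,\bar\tau,K$.

**Initialize:** Compute $\Delta$.

**Repeat** the following trial for $\nu=1,2,\dots$

1. Apply Lemma 4.1. If fewer than $T$ names result, go to **Finish**. Otherwise form the pad and set $c=0$.
2. Build the table of $c$. If $R^h\Pi[c]$ and $\Pi:=R^{h+1}\Pi[c]$ have equally many classes, go to **Finish**.
3. For each seed, color the classes of $\Pi$ in a second register $c'$ and build its table. At the first seed with $\Pi\preceq R^h\Pi[c']$, set $c=c'$ and return to step 2.
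4. If no seed succeeds, abandon the trial.

**Finish:** Use the classes found as a common memory to evaluate (2). Output the result and stop.

*Theorem 4.1:* Consider a fixed deterministic Turing machine that can query $m$, $\Delta$, $K$ and the entries of the quotient. Suppose that, for every ordering of the classes, it halts within $\Theta\ge1$ steps using at most $ms$ bits of work space. On a network of diameter at most $D$ with delays at most $\bar\tau$, the agents can simulate the machine for one such ordering, all emit its output, and stop simultaneously. They use $\log(D(\bar\tau+1))+O(w+s)$ bits each and at most $D(\bar\tau+1)\,\Theta\,(N\kappa)^{O(1)}$ instants.

*Proof:* Run the trials of Algorithm 1. At every visit to step 2, the partition $R^h\Pi[c]$ is admissible. This holds initially because $\Pi[0]=\Pi_0$. If it holds at one visit, then $\Pi=R^{h+1}\Pi[c]$ is admissible, and the first part of Lemma 4.5 gives it at the next visit. By Lemma 4.1 and (1), every exit to **Finish** has found $\Pi^*$, even if the guess $2^\nu$ is too small.

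The test in step 3 is efficient. Concatenate the signatures of $\Pi$ and $R^h\Pi[c']$, and check that the number of classes equals that of $R^h\Pi[c']$. Each return to step 2 strictly increases the number of classes of $R^h\Pi[c]$, so there are at most $2^\nu$ returns. Only two colorings and two tables are held at once. Each trial is therefore efficient.

If $2^\nu\ge N$, no enumeration finds too many classes, and the second part of Lemma 4.5 supplies a successful seed at every visit to step 3. Thus **Finish** is reached by trial $\lceil\log N\rceil$, after $(N\kappa)^{O(1)}$ phases.

Any specified class $C_u$ can now be marked in $(N\kappa)^{O(1)}$ phases, by its name or by Lemma 4.2. Class indices are kept in shared variables if the exit was from step 1, since then $m<T$. Otherwise they are kept in the pad.

Distribute the cells of each work tape cyclically among $C_1,\dots,C_m$, with every member of a class storing the cells of that class. This takes $O(s+1)$ bits per agent. A head position consists of a class index and a shared offset. To read or write a cell, mark its class and perform a maximum phase or a local update.

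A query for $\hat x_u$ or $\hat d_u$ is a maximum over $C_u$. A query for $\hat A_{uv}$ is the maximum of $A\mathbf 1_{C_v}$ over $C_u$. Each machine step thus takes $(N\kappa)^{O(1)}$ phases. The machine's state and output symbols are shared, so all agents emit the same output and stop together. ∎

*Theorem 4.2:* On every network of diameter at most $D$, for all inputs in $\{0,\dots,K\}$ and all delays bounded by $\bar\tau$, Algorithm 1 has the following properties.

1) Every agent writes $\bar x$ as a reduced fraction on its output and has final value $\lfloor\bar x\rfloor$.

2) All agents stop at the same instant, no later than $D(\bar\tau+1)(N\kappa)^{O(1)}$.

3) The memory per agent is at most
$$\log\big(D(\bar\tau+1)\big)+O(w)=O\big(\log(DK\Delta(\bar\tau+1))\big).$$

*Proof:* Apply Lemma 4.6 to the two matrices of Theorem 3.1, with $U=2\Delta+K+1$. Since $m\le N$, this takes $O(mw)$ bits and $(N\kappa)^{O(1)}$ steps. The determinants have $O(m\log U)$ bits, so Euclid's algorithm and integer division fit within the same bounds. Theorem 4.1 applies with $s=O(w)$.

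Finally, $N\le1+\Delta+\dots+\Delta^D\le\Delta^{D+1}$. Hence $\log(2N)\le(D+2)\log\Delta$, which gives $w=O(\log(DK\Delta))$. ∎

*Remark 1:* The exact fraction is emitted bit by bit, because it may not fit in one agent's memory. For real inputs $\eta_i\in[0,1]$ and a tolerance $\rho$, take $K=\lceil2/\rho\rceil$ and $x_i=\lfloor K\eta_i\rfloor$. The final value divided by $K$ is then within $\rho$ of the true average.

Call a network *regular* if all its in-degrees and out-degrees have one common value. The lower bound holds on each such network individually.

*Theorem 4.3:* Consider a protocol for $(D,\bar\tau,K)$, with arbitrary messages and running time, in which every agent always terminates. Suppose its final values always equal $\lfloor\bar x\rfloor$, or that $K\ge8$ and they are always within 1 of $\bar x$. Then on every regular network of diameter at most $D$, some execution uses at least $\log(DK)-4$ bits.

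*Proof:* Let the common degree be $r$. Take zero delays and give every agent the input $a$. All agents follow the same states $s_0,\dots,s_t$, where $t=t(a)$ is the stopping time. Each agent receives $r$ copies of its own message, so the next state is a function of the current state alone. The sequence therefore has no repetition and is the same on every regular network of degree $r$. Sequences with different final values are disjoint.

Now consider the network on $\mathbb Z/(rD+1)\mathbb Z$ with edges from $j$ to $j+1,\dots,j+r$. It is regular and has diameter $D$. If $t<D$, there are $r(D-t)$ agents whose inputs cannot affect a given agent by time $t$.

Suppose the final value must be $\lfloor\bar x\rfloor$. For $a\ge1$, lowering one of those inputs by 1 would change the required answer. Hence $t(a)\ge D$. The inputs $a=1,\dots,K$ give at least $K(D+1)$ distinct states.

Suppose instead that an error of 1 is allowed and $K\ge8$. If $t<D$, change all those inputs to whichever of $0$ and $K$ is farther from $a$. The average changes by at least $K(D-t)/(2(D+1))$. The given agent's answer is unchanged, so this quantity is at most 2. It follows that $t+1\ge(D+1)/2$, which also holds when $t\ge D$. The inputs $a=0,3,6,\dots$ have different final values and give at least $K(D+1)/6$ distinct states.

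There are fewer than $2^{b+1}$ binary strings of length at most $b$. In both cases, some state therefore has length at least $\log(DK)-4$. ∎

*Remark 2:* With zero delays, all agents in a class of $\Pi^*$ have the same state at all times, under any protocol. A network with $b$ bits per agent then holds only $O(mb)$ bits of distinct data. Once $b$ exceeds a constant multiple of $w+\log(D(\bar\tau+1))$, Theorem 4.1 makes a constant fraction of this amount available as one memory.

## V. ILLUSTRATIVE EXAMPLES

### A. The Ratio of Determinants

Consider the six node network of [1], with bidirectional links $1$–$2$, $1$–$4$, $1$–$5$, $2$–$3$, $3$–$6$ and $4$–$6$. Take $x=(1,0,0,0,0,0)$. The stable classes are $\{1\},\{2,4\},\{3,6\},\{5\}$, and
$$L=\begin{bmatrix}3&-2&0&-1\\-1&2&-1&0\\0&-1&1&0\\-1&0&0&1\end{bmatrix},\qquad \det M(f)=f_1+2f_2+2f_3+f_4.$$
Equation (2) gives $\bar x=7/6-1=1/6$. No agent has to count the members of a class.

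### B. The Effect of Recoloring

On a directed ring with a single nonzero input, reaching $\Pi^*$ takes $N-2$ refinement steps. Running the recursion of Lemma 4.4 to that depth would take exponential time. If $N=q^{h+1}$ and the ring is colored by a de Bruijn sequence, each agent is identified by its own color and those of its $h$ predecessors. Lemma 4.5 provides the corresponding reduction of depth on every network.

## VI. CONCLUSIONS

On a fixed strongly connected directed network with reliable links, a simultaneous start, known out-degrees and known bounds on diameter and delay, anonymous agents can compute the exact average of inputs in $\{0,\dots,K\}$ and stop. When degrees and delays are polynomially bounded in $DK$, the memory required is $\Theta(\log(2DK))$ bits per agent, and this amount permits polynomial running time with one-bit broadcasts. The exponent in the time bound is large, and no claim of practical speed is made. The best exponent at this memory, and the optimal dependence on very large degrees or delays, are not determined here.

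## REFERENCES

[1] M. Prakash, S. Talukdar, S. Attree, S. Patel and M. V. Salapaka, "Distributed finite time termination of ratio consensus for averaging in the presence of delays," arXiv preprint, 2017.

[2] C. N. Hadjicostis and T. Charalambous, "Average consensus in the presence of delays in directed graph topologies," *IEEE Trans. Automatic Control*, 2014.

[3] V. Yadav and M. V. Salapaka, "Distributed protocol for determining when averaging consensus is reached," *Allerton Conference*, 2007.

[4] S. T. Cady, A. D. Domínguez-García and C. N. Hadjicostis, "Finite-time approximate consensus and its application to distributed frequency regulation in islanded AC microgrids," *HICSS*, 2015.

[5] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *American Control Conference*, 2007.

[6] T. Charalambous, Y. Yuan, T. Yang, W. Pan, C. N. Hadjicostis and M. Johansson, "Distributed finite-time average consensus in digraphs in the presence of time delays," *IEEE Trans. Control of Network Systems*, 2015.

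[7] B. Charron-Bost and P. Lambein-Monette, "Know your audience," brief announcement in *PODC*, 2024, and full version.

[8] P. Boldi and S. Vigna, "Fibrations of graphs," *Discrete Mathematics*, 2002.

[9] G. Viglietta, "History trees and their applications," *SIROCCO*, 2024.

[10] G. A. Di Luna and G. Viglietta, "Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability," arXiv:2611.01761, 2026.

[11] T. Blanc, G. A. Di Luna and G. Viglietta, "Computing in anonymous dynamic networks with one-bit communications," arXiv:2607.08358, 2026.

[12] A. I. Rikos and C. N. Hadjicostis, "Event-triggered quantized average consensus via mass summation," arXiv:2003.14183, 2020.

[13] J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis, "Distributed anonymous discrete function computation," *IEEE Trans. Automatic Control*, 2011.

[14] P. Czerner, R. Guttenberg, M. Helfrich and J. Esparza, "Decision power of weak asynchronous models of distributed computing," *PODC*, 2021.

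[15] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Computing*, 1992.

[16] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman, "Computing with a full memory: Catalytic space," *STOC*, 2014.

[17] J. Cook and I. Mertz, "Tree evaluation is in space $O(\log n\cdot\log\log n)$," *STOC*, 2024.

[18] O. Bournez, J. Cohen and M. Rabie, "Homonym population protocols," arXiv:1602.03540, 2016.

[19] J. D. Dixon, "Exact solution of linear equations using $p$-adic expansions," *Numerische Mathematik*, 1982.

[20] S. J. Berkowitz, "On computing the determinant in small parallel time using a small number of processors," *Information Processing Letters*, 1984.

[21] Y. Liu, H.-A. Nguyen and J. Yang, "Numerical linear algebra in linear space," arXiv:2507.02433, 2025.

[22] N. Alon, O. Goldreich, J. Håstad and R. Peralta, "Simple constructions of almost $k$-wise independent random variables," *Random Structures and Algorithms*, 1992.
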